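# The Cost of Many Actions: Minimax Regret for Reinforcement Learning in Filter-Stable POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A filter-stable Partially Observable Markov Decision Process (POMDP) is close to a finite superstate MDP. Huang et al. (2026) used this fact to obtain $\widetilde O(N^{5/6})$ regret under restart sampling, assuming concentrability. The number of actions $A$ enters their bound explicitly only through a logarithm. We ask what actions cost without a coverage assumption, when the number of hidden states $S$, the number of observations, the discount and the forgetting rate are fixed. The answer has three parts.

i) For $A=o(\log N)$, the minimax regret is $N^{1/2+o(1)}$.

ii) For $S\ge3$ and $A/\log N\to\infty$, it is $\min\{N,(A^{S-1}N^2)^{1/3}\}$ up to a factor $N^{o(1)}$. The exponent therefore rises from $1/2$ to $2/3$ at logarithmically many actions, however fast the filter forgets.

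iii) For $S=2$ there is no transition, and the minimax regret is $\widetilde\Theta(\min\{N,\sqrt{AN}\})$.

In particular, with three hidden states, every regret bound with an exponent below $2/3$ has a constant exponential in $A$. The lower bound uses a scoring rule that pays the learner to report the current time, which lets three states enforce a password of any length.

## 1 Introduction

Finite memory is a standard way to learn in a POMDP. The last $\ell$ action–observation pairs are treated as a state, and an MDP algorithm is run on the resulting *superstate MDP*. Under filter stability, the error of this surrogate decays exponentially in $\ell$ (Kara & Yüksel, 2023; Anjarlekar et al., 2025). Huang et al. (2026) combine the surrogate with geometric restarts, a neural critic and policy mirror descent. They prove $\widetilde O(N^{5/6})$ regret under concentrability and representability conditions.

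The best possible regret in this setting cannot be read off from existing results, for two reasons.

1) Finite-memory analyses use windows of length $\Theta(\log N)$. With $A$ actions and $O$ observations, this gives $N^{\Theta(\log(AO))}$ superstates. The cost of exploring them is either paid in full or absorbed into a coverage constant.

2) The known obstacles to $\sqrt N$ regret use long chains of states or step-dependent transitions (Krishnamurthy et al., 2016; Chen et al., 2023). Written as time-homogeneous POMDPs, these examples have a state space that grows with $N$.

This leaves the following question.

> **(Q)** If the hidden system has a fixed size and its filter forgets at a fixed rate, how does the minimax regret under restart sampling depend on the number of actions?

Bandits and tabular MDPs suggest the answer $\sqrt{AN}$. We show that this is right for two hidden states and wrong for three or more. Two difficulties must be overcome.

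- **No Room for a Clock:** A small time-homogeneous system cannot count the steps of a long password. The learner can therefore test the letters a few at a time. A lower bound must make such tests expensive without adding states.
- **No Conditioning:** Hidden states may be arbitrarily hard to tell apart. A matching upper bound must be free of singular-value constants and cannot lose even one factor of $A$.

Our results are as follows.

- **An $N^{2/3}$ Lower Bound with Three States:** Each action carries a time stamp, and the reward penalizes wrong stamps. Short tests then incur regret (Theorem 1).
- **Matching Upper Bounds:** We give three algorithms, none of which needs filter stability, observability or concentrability (Theorem 2).
- **The Minimax Regret:** Together, these bounds give the table below, up to factors $N^{o(1)}$ (Theorem 3).

| | $A=o(\log N)$ | $A/\log N\to\infty$ |
|---|---|---|
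| $S=2$ | $\sqrt N$ | $\min\{N,\sqrt{AN}\}$ |
| $S\ge3$ | $\sqrt N$ | $\min\{N,(A^{S-1}N^2)^{1/3}\}$ |

## 2 Related Work

Three lines of work are relevant.

**1) Finite-Memory Learning:** Kara & Yüksel (2023), Anjarlekar et al. (2025), Jordan & Kamgarpour (2026) and Huang et al. (2026) analyze learners on superstate MDPs. We take the sampling scheme and the stability assumption from Huang et al., and optimize over all learners.

**2) Lower Bounds for POMDPs:** Combination locks are a standard hard instance (Krishnamurthy et al., 2016). The closest result to ours is that of Chen et al. (2023). For multi-step revealing POMDPs with step-dependent dynamics and growing horizon, they show that a regret bound polynomial in the problem size cannot have an exponent below $2/3$.

We borrow their tension between a long lock and a costly probe, which is familiar from partial monitoring (Cesa-Bianchi et al., 2006). What is new here is that three time-homogeneous states suffice, together with the location of the transition and the exact power of $A$. Our reward is a sum of threshold scores, as in Schervish (1989).

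**3) Learning Latent Linear Systems:** Short words determine a finite automaton with linear dynamics (Paz, 1971), and our Lemma 1 is a quantitative form of this fact. Related condition-free estimates appear in Dann et al. (2021) for a single matrix and in Colbrook & Stepaniants (2026) for matrix products.

Algorithm 1 adapts the observation tables of Angluin (1987) and Beimel et al. (2000). Kakade et al. (2023) developed a noisy version with conditional samples. Our two-state algorithm uses value link functions (Uehara et al., 2022) and a bilinear error decomposition (Du et al., 2021). The guarantees of Liu et al. (2022) and Chen et al. (2023) for revealing POMDPs depend on an observability parameter, and ours do not.

## 3 Problem Statement and Preliminaries

**1) POMDP Model:** A model $M$ has at most $S$ states, $A$ actions and $O$ observations, where $S,A,O\ge2$. Its dynamics are
$$s_0\sim\mathcal D,\qquad s_{t+1}\sim P(\cdot\mid s_t,a_t),\qquad o_{t+1}\sim\Phi(\cdot\mid s_{t+1}).$$
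Step $t$ pays $r(a_t,o_{t+1})\in[0,1]$. The table $r$ is known and $(\mathcal D,P,\Phi)$ is unknown. Rewards are thus determined by the history $H_t=(a_0,o_1,\dots,a_{t-1},o_t)$, so the learner and its comparator see the same signals.

Policies may be randomized and history-dependent. For $\gamma\in(0,1)$, write
$$V_M^\pi=\mathbb E\sum_{t\ge0}\gamma^tr(a_t,o_{t+1}),\qquad V_M^*=\max_\pi V_M^\pi,\qquad\Gamma=\frac1{1-\gamma}.$$
Let $b_H$ be the law of the current state given $H$, and fix $\rho\in(0,1)$.

**Assumption 1 (Filter Stability).** *For every $\ell\ge1$, any two histories of positive probability that share their last $\ell$ action–observation pairs satisfy $\|b_H-b_{H'}\|_{\rm TV}\le(1-\rho)^\ell$.*

**2) Restart Sampling and Regret:** After each step, the system restarts with probability $1-\gamma$. An *episode* therefore contains step $t$ with probability $\gamma^t$, and its expected total reward is $V_M^\pi$. The learner chooses a policy $\pi_n$ for episode $n$ using all earlier data. The minimax regret is
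$$R^*(N,A)=\sup_r\ \inf_{\text{learner}}\ \sup_M\ \mathbb E\sum_{n=1}^N\bigl(V_M^*-V_M^{\pi_n}\bigr),$$
where $M$ ranges over models satisfying Assumption 1. Huang et al. count steps and score a policy by its surrogate value. We count episodes, which have constant mean length, and use the true value.

**3) Notation:** The parameters $S,O,\gamma,\rho$ are fixed, and constants may depend on them. The symbol $\widetilde O$ also hides a constant power of $\log N$. We let $h=O(\log N)$ be the least integer with $\Gamma\gamma^h\le1/N$.

## 4 Theory and Algorithm Design for POMDPs with Many Actions

### 4.1 A Lower Bound from Time Stamps

**Theorem 1 (Lower Bound).** *Let $S\ge3$, and let $m\ge S-1$ and $q\ge2$ be integers with $mq<A$. Put*
$$\lambda=\frac{1-\rho}4,\qquad g=\frac{(\gamma\lambda)^{m+1}}{256m^2},\qquad Z=\min\bigl\{q^m,\ (q^{2(S-1)}N)^{1/3},\ N\bigr\}.$$
*If $Z\ge12\Gamma/g$, then*
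$$R^*(N,A)\ \ge\ \frac{\lambda g}8\sqrt{NZ}=\frac{\lambda g}8\min\Bigl\{\sqrt{q^mN},\ (q^{S-1}N^2)^{1/3},\ N\Bigr\}.$$

The proof is in Appendix A. The hard models are built as follows. Put $k=S-1$, $\eta=1/(16m)$ and $\varepsilon=(\lambda/4)\sqrt{Z/N}$.

- **States and observations.** The states are *clock*, *idle* and tokens $\tau_1,\dots,\tau_{k-1}$. The initial state is clock. Observations are binary, with $\Phi(1\mid\text{clock})=\frac12+\eta$ and $\Phi(1\mid s)=\frac12$ otherwise.
- **Actions.** An action $(i,j)$ has a *stamp* $i\in\{0,\dots,m-1\}$ and a letter $j\in[q]$. All remaining actions have stamp $m$.
- **Rewards.** With $\theta_l=\eta\lambda^{l+1/2}$ and $y=o-\frac12$, an action $a$ with stamp $i$ pays
$$r(a,o)=\frac12+\frac1{4m}\Bigl(y+\sum_{l=i+1}^m(y-\theta_l)\Bigr)\in[0,1].\tag{1}$$
- **Null model $M_\varnothing$.** Clock stays in place with probability $\lambda$. All other probability goes to idle.
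- **Model $M_c$, for a password $c\in[q]^m$.** Write $a_i^*=(i,c_i)$. The following transitions are added, with their probability taken from the transition to idle:
  - under $a_0^*$, clock moves to $\tau_1$ with probability $\varepsilon$;
  - under $a_i^*$ with $1\le i\le m-2$, the token $\tau_{\min(i,k-1)}$ moves to $\tau_{\min(i+1,k-1)}$ with probability $\lambda$;
  - under $a_{m-1}^*$, the token $\tau_{k-1}$ moves to clock with probability $\lambda$.

For $t\le m$, the belief in clock at time $t$ is about $\lambda^t$. The reward (1) is then largest when the stamp equals $t$. The three terms of Theorem 1 correspond to the learner's three options.

- **Correct Stamps:** The learner must guess all $m$ letters at once, which is a bandit problem with $q^m$ arms.
- **Wrong Stamps:** The learner can test $S-1$ letters at a time, but each test costs regret.
- **No Search:** The learner forgoes the password's bonus in every episode.

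### 4.2 Algorithm Design

**1) Many Actions:** A *symbol* is a pair $\sigma=(o,a)$. Let $P_a$ be the transition matrix of $a$, and put
$$T_\sigma=\gamma\operatorname{diag}\bigl(\Phi(o\mid\cdot)\bigr)P_a,\qquad T_w=T_{\sigma_1}\cdots T_{\sigma_t}\quad\text{for a word }w=\sigma_1\cdots\sigma_t.$$
A *prefix* $u=a_0w$ is an initial action followed by a word. Define
$$x_u=\mathcal DP_{a_0}T_w,\qquad f(u)=x_u\mathbf 1,\qquad\operatorname{row}(u)=\bigl(f(uw')\bigr)_{|w'|\le S-1}.$$
If the actions of $u$ are played in order, $f(u)$ is the probability that the episode contains step $|w|$ and begins with the observations of $u$. It does not depend on the last action of $u$.

Consequently, $A^{S-1}$ action sequences suffice to estimate the rows of all one-action prefixes. For a given $u$, the same number suffices for the rows of all extensions $u\sigma$. Each such estimate plays each sequence for $\lceil C\xi^{-2}\log N\rceil$ episodes, where $C$ is a large constant.

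> **Algorithm 1 (Table Closure).** Let $\xi=(A^{S-1}/N)^{1/3}$, and let $J=O(\log N)$ be the least positive integer with $2^J>(1+JN)^S$.
>
> 1. Set $U=\varnothing$. Let $\mathcal F$ be the set of one-action prefixes, and estimate their rows.
> 2. Call $v\in\mathcal F$ *new* if $\widehat{\operatorname{row}}(v)$ has sup-distance greater than $(2J+3)\xi$ from $\{\sum_{u\in U}\alpha_u\widehat{\operatorname{row}}(u):|\alpha_u|\le2\}$.
> 3. While $|U|<J$ and some $v$ is new, add $v$ to $U$, add every $v\sigma$ to $\mathcal F$, and estimate the added rows.
> 4. Choose an $S$-state model whose rows on $\mathcal F$ are within $\xi$ of the estimates, or any model if there is none. Play its optimal deterministic policy in the remaining episodes.

**2) Few Actions:** The truncated value of a policy is a polynomial in the $O(A)$ entries of the model. Treating its monomials as unknowns gives a linear bandit (Appendix C).

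**3) Two States:** With two states, a single observation carries as much information about the state as the discounted future does, up to a constant factor. This allows an optimistic algorithm with separate confidence sets for each action (Appendix D).

### 4.3 Regret Analysis

Algorithm 1 relies on the fact that short words control long ones. For a row vector $x$, define seminorms
$$F_0=0,\qquad F_{t+1}(x)=|x\mathbf 1|+\sum_o\max_aF_t(xT_{o,a}),\qquad F=\lim_tF_t.$$
Thus $F(x)$ is the supremum, over deterministic policies, of $\sum_w|xT_w\mathbf 1|$, where the sum runs over the words consistent with the policy.

**Lemma 1 (Short Words Suffice).** *In any POMDP with $n$ states, every $y\in\mathbb R^n$ satisfies*
$$F(y)\le10\Gamma(9Oh)^{n-1}\max_{|w|\le n-1}|yT_w\mathbf 1|+\frac4N\|y\|_1.$$

**Theorem 2 (Upper Bounds).** *The following regret bounds are achievable uniformly over all models with at most $S$ states, with or without Assumption 1:*

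*(a) $\widetilde O\bigl((A^{S-1}N^2)^{1/3}\bigr)$;*

*(b) $e^{C_\zeta A}N^{1/2+\zeta}$ for every $\zeta>0$, with $C_\zeta$ independent of $A$ and $N$;*

*(c) $\widetilde O(\sqrt{AN})$ if $S=2$.*

Theorems 1 and 2 together answer (Q).

**Theorem 3 (Minimax Regret).** *Let $A=A(N)\ge2$ and $N\to\infty$.*

*(i) If $A=o(\log N)$, then $R^*(N,A)=N^{1/2+o(1)}$.*

*(ii) If $S\ge3$ and $A/\log N\to\infty$, then $R^*(N,A)=N^{o(1)}\min\{N,(A^{S-1}N^2)^{1/3}\}$.*

*(iii) If $S=2$, then $R^*(N,A)=\widetilde\Theta(\min\{N,\sqrt{AN}\})$.*

Theorem 3 has two consequences for the finite-memory approach.

- **Role of Filter Stability:** The rate $\rho$ appears in none of the exponents. The hard models even satisfy the stronger one-step contraction condition of Anjarlekar et al. (2025).
- **Role of Concentrability:** Let $S\ge3$ and $A=N^\alpha$. The exponent $5/6$ can be beaten without any coverage assumption when $\alpha<1/(2S-2)$. It is unattainable under filter stability alone when $\alpha>1/(2S-2)$.

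The transition can also be stated as the price of a given exponent.

**Corollary 1 (Price of an Exponent).** *Let $S\ge3$. As $A\to\infty$,*
$$\sup_N\frac{R^*(N,A)}{N^\beta}=\begin{cases}e^{\Theta(A)},&1/2<\beta<2/3,\\ A^{(S-1)(1-\beta)+o(1)},&2/3<\beta<1.\end{cases}$$

## 5 Conclusion

We determined the minimax regret exponent of filter-stable POMDPs with a fixed hidden state space, on both sides of $A\asymp\log N$. Two-state models behave like bandits. With three or more states, slightly more than logarithmically many actions raise the exponent to $2/3$.

The results have limitations. We do not identify the exponent when $A/\log N$ tends to a positive constant. Rewards are assumed to be a known function of the action and the next observation. The algorithms establish statistical rates only: we do not claim that they are computationally efficient, and their constants grow quickly with $S$.

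# Appendix

## A Proof of Theorem 1

Throughout, $\lambda\le1/4$, $2\eta\le1/8$ and $\varepsilon\le\lambda/4$. Subscripts $\varnothing$ and $c$ refer to $M_\varnothing$ and $M_c$.

**Step 1. Filter stability.** In all the models, every state moves to idle with probability at least $1-2\lambda$. A transition therefore multiplies total variation distances by at most $2\lambda$.

Let $\bar p,\bar p'$ be the posteriors of $p,p'$ under the likelihood $\phi=\Phi(o\mid\cdot)$. For a set $E$ of states,
$$\bar p(E)-\bar p'(E)=\frac{(p-p')\bigl(\phi\cdot(\mathbf 1_E-\bar p'(E))\bigr)}{p(\phi)}.$$
The function in the numerator has oscillation at most $\max\phi$. Conditioning thus multiplies distances by at most $\max\phi/\min\phi\le2$.

A full filter update is therefore a contraction with factor $4\lambda=1-\rho$. Iterating along a common suffix gives Assumption 1.

**Step 2. Wrong stamps are costly.** In $M_\varnothing$, actions do not affect states or observations. Let $z_t=\mathbb P_\varnothing(s_t=\text{clock}\mid H_t)$.

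The prior probability of clock at time $t$ is $\lambda^t$. For $t\le m$, the observation likelihoods of any two hidden paths differ by a factor of at most
$$\Bigl(\frac{1+2\eta}{1-2\eta}\Bigr)^m\le e^{2/7}<\sqrt2.$$
Hence $\lambda^t/\sqrt2\le z_t\le\sqrt2\lambda^t$ for $t\le m$. For every $t$, we also have $z_{t+1}\le\lambda\frac{1+2\eta}{1-2\eta}z_t\le z_t$.

The conditional mean of $o_{t+1}-\frac12$ is $\bar y_t=\eta\lambda z_t$. Call $i_t=\min(t,m)$ the *correct stamp*. Since $\sqrt\lambda\le\frac12$, for $1\le l\le m$ we have
$$\bar y_t\ge\sqrt2\,\theta_l\quad\text{if }l>i_t,\qquad\qquad\bar y_t\le\theta_l/\sqrt2\quad\text{if }l\le i_t.$$
So the correct stamp includes in (1) exactly the summands with positive conditional mean. Any other stamp loses at least $(1-2^{-1/2})\theta_m/(4m)\ge g$. If $d$ is the number of wrong stamps in an episode, then
$$V_\varnothing^*-V_\varnothing^\pi\ge g\,\mathbb E_\varnothing^\pi[d].\tag{2}$$

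Now consider the open-loop policy that plays $a_0^*,\dots,a_{m-1}^*$ and then stamp $m$ forever. It is optimal in $M_\varnothing$. Passing to $M_c$ does not decrease the probability of clock at any time, and increases it by $\varepsilon\lambda^{m-1}$ at time $m$. The reward (1) has slope at least $1/(4m)$ in $o$. Therefore
$$V_c^*\ge V_\varnothing^*+\varepsilon(\gamma\lambda)^{m-1}\frac\eta{4m}\ge V_\varnothing^*+4g\varepsilon.\tag{3}$$

**Step 3. Only runs are informative.** A *$c$-run* is a block of consecutive actions consisting of

- $a_0^*,\dots,a_{k-2}^*$, in this order,
- then any number of actions $a_i^*$ with $k-1\le i\le m-2$,
- then $a_{m-1}^*$.

A token can return to clock only at the end of a $c$-run.

Fix a finite sequence of actions and observations. Let $L_c$ and $L_\varnothing$ be the likelihoods of the observations relative to fair coins. Each is an expectation, over the hidden path, of a product with one factor $1\pm2\eta$ for each time $t\ge1$ spent in clock. If the actions contain no $c$-run, then $L_c=L_\varnothing$.

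In general, couple the two hidden paths until a token is first created. This happens at step $j$ with probability at most $\lambda^j\varepsilon$. The number $K$ of non-idle states after that token satisfies $\mathbb P(K\ge i)\le2^{-i}$, so $\mathbb E(9/8)^K\le8/7$. On this event, both products lie in $[0,(9/8)^{j+K}]$. Hence
$$|L_c-L_\varnothing|\le\frac87\varepsilon\sum_{j\ge0}\Bigl(\frac{9\lambda}8\Bigr)^j\le2\varepsilon.$$
Since $L_\varnothing\ge1-\lambda\ge3/4$,
$$|L_c/L_\varnothing-1|\le3\varepsilon\cdot\mathbf 1\{\text{the actions contain a $c$-run}\}.\tag{4}$$

Let $p_c(\pi)$ be the probability that an episode of $\pi$ in $M_\varnothing$ contains a $c$-run. Using $-\log(1+x)\le-x+x^2$ for $x\ge-\frac12$, the laws of one episode satisfy
$$\mathrm{KL}(\mathbb P_\varnothing^\pi\,\|\,\mathbb P_c^\pi)\le9\varepsilon^2p_c(\pi).\tag{5}$$
Let $t_c$ be the step at which the first $c$-run ends, on a trajectory without restarts. Then $p_c(\pi)=\mathbb E_\varnothing^\pi\gamma^{t_c}$. Applying (4) to each reward gives
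$$V_c^\pi-V_\varnothing^\pi\le3\varepsilon\sum_t\gamma^t\,\mathbb P_\varnothing^\pi(t_c\le t)=3\Gamma\varepsilon\,p_c(\pi).$$
Together with (3), this shows that
$$p_c(\pi)\le g/\Gamma\quad\Longrightarrow\quad V_c^*-V_c^\pi\ge g\varepsilon.\tag{6}$$

**Step 4. Counting runs.** An episode with $d=0$ contains a $c$-run for at most one password.

An episode with $d\ge1$ has at most $d+1\le2d$ actions with stamp $0$. A run starting at one of them must end at the next action with stamp $m-1$. This fixes the $k$ coordinates $c_0,\dots,c_{k-2},c_{m-1}$. Averaging over passwords and using (2),
$$q^{-m}\sum_cp_c(\pi)\le q^{-m}+\frac{2q^{-k}}g\bigl(V_\varnothing^*-V_\varnothing^\pi\bigr).\tag{7}$$

**Step 5. Combining the bounds.** Fix a learner. If its regret in $M_\varnothing$ exceeds $g\sqrt{NZ}$, we are done. Otherwise, (7) and $Z^{3/2}\le q^k\sqrt N$ give
$$\frac1{Nq^m}\sum_{n,c}\mathbb E_\varnothing\,p_c(\pi_n)\le\frac1Z+2q^{-k}\sqrt{Z/N}\le\frac3Z.$$
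By (5) and the chain rule, the KL divergence between the full transcripts, averaged over $c$, is at most $27\varepsilon^2N/Z\le1/8$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

Let $Q_c\in[0,1]$ be the fraction of episodes with $p_c(\pi_n)>g/\Gamma$. By Markov's inequality, the average of $\mathbb E_\varnothing Q_c$ is at most $3\Gamma/(gZ)\le1/4$. Hence $\mathbb E_cQ_c\le1/2$ for some $c$. By (6), the regret in that model is at least
$$\frac{Ng\varepsilon}2=\frac{\lambda g}8\sqrt{NZ}.\qquad\blacksquare$$

## B Proof of the Upper Bound for Many Actions

### B.1 Proof of Lemma 1

**Step 1. A norm that transitions do not expand.** We have $\sum_o\max_a\|xT_{o,a}\|_1\le\gamma\|x\|_1$. By induction, $0\le F_{t+1}(x)-F_t(x)\le\gamma^t\|x\|_1$. So $F$ is finite and
$$F(x)\le F_h(x)+\delta\|x\|_1,\qquad\text{where }\delta=\Gamma\gamma^h\le1/N.$$
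The norm $\|x\|_*=F(x)+\delta\|x\|_1$ satisfies
$$\sum_o\max_a\|xT_{o,a}\|_*\le\|x\|_*.\tag{8}$$

**Step 2. A chain of subspaces.** Put $\mu=1/(4Oh)$ and $\nu_j(y)=\max_{|w|<j}|yT_w\mathbf 1|$. We construct subspaces $W_1\supset W_2\supset\cdots$, with $W_j$ of codimension $j$. Their distance functions $d_j$ in the norm $\|\cdot\|_*$ will satisfy
$$d_j(y)\le2\Gamma(9Oh)^{j-1}\nu_j(y).\tag{9}$$
Take $W_1=\{x:x\mathbf 1=0\}$. Then (9) holds for $j=1$, because a probability vector has norm at most $2\Gamma$.

Suppose that some unit vector $x\in W_j$ and some symbol $\sigma$ satisfy $d_j(xT_\sigma)>\mu$. By Hahn–Banach, there is a functional $\varphi$ of norm one that vanishes on $W_j$ and has $\varphi(xT_\sigma)>\mu$. Put $\varphi'(y)=\varphi(yT_\sigma)$, which has norm at most one by (8). Let $W_{j+1}=W_j\cap\ker\varphi'$.

Given $y$, let $y'$ be a nearest point of $W_j$. Then $y'-\varphi'(y')x/\varphi'(x)$ lies in $W_{j+1}$, and
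$$|\varphi'(y')|\le|\varphi'(y)|+d_j(y)\le d_j(yT_\sigma)+d_j(y).$$
Hence
$$d_{j+1}(y)\le d_j(y)+\frac{d_j(yT_\sigma)+d_j(y)}\mu.$$
Since $\nu_j(yT_\sigma)\le\nu_{j+1}(y)$ and $1+2/\mu\le9Oh$, this proves (9) for $j+1$.

**Step 3. The last subspace is almost invisible.** The construction stops at some $j\le n$. At that point, $d_j(xT_\sigma)\le\mu\|x\|_*$ for all $x\in W_j$ and all $\sigma$.

Let $e_t\in[0,1]$ be the supremum of $F_t$ on the unit ball of $W_j$. For $x$ in that ball, write $xT_\sigma$ as a vector of $W_j$ plus an error of norm at most $\mu$. This gives
$$F_t(xT_\sigma)\le e_t\|xT_\sigma\|_*+2\mu.$$
Since $x\mathbf 1=0$, (8) yields $e_{t+1}\le e_t+2O\mu$, and so $e_h\le1/2$.

For $x\in W_j$ we therefore have $\|x\|_*\le\frac12\|x\|_*+2\delta\|x\|_1$, that is, $\|x\|_*\le4\delta\|x\|_1$.

Finally, write $y=x+z$ with $x\in W_j$ and $\|z\|_*=d_j(y)$. Since $\delta\|z\|_1\le\|z\|_*$,
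$$F(y)\le\|y\|_*\le4\delta\|y\|_1+5d_j(y).$$
Now apply (9). $\blacksquare$

### B.2 Proof of Theorem 2(a)

We may assume $A^{S-1}\le N$, since the regret never exceeds $\Gamma N$. Then $1/N\le\xi\le1$.

Algorithm 1 explores for $\widetilde O(A^{S-1}/\xi^2)$ episodes. If this exhausts the budget, the claimed bound already holds. Otherwise, Hoeffding's inequality, applied conditionally to each batch, shows that all estimates are accurate to within $\xi$ with probability at least $1-1/N$. We work on this event.

**Step 1. The table closes.** The true rows lie in a space of dimension at most $S$, and in its sup-norm unit ball $\mathbb B$. Put
$$\mathcal K=\xi\mathbb B+\sum_{u\in U}[-1,1]\operatorname{row}(u).$$
If $\operatorname{row}(v)\in2\mathcal K$, then the distance tested by the algorithm is at most $2\xi+(2J+1)\xi$, so $v$ is not new.

For a new $v$, the sets $\mathcal K$ and $\mathcal K+\operatorname{row}(v)$ are therefore disjoint. Adding $v$ to $U$ at least doubles the volume of $\mathcal K$. After $J$ additions we would have $2^J\le(1+J/\xi)^S\le(1+JN)^S$, which is false. So the loop ends with no new prefix.

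**Step 2. Consistent models agree on short prefixes.** The true model $M$ is consistent with the table. Let $M'$ be the chosen consistent model, and mark its objects with primes.

For $v\in\mathcal F$, take coefficients $\alpha_u$ showing that $v$ is not new, and put $e=x_v-\sum_{u\in U}\alpha_ux_u$. Then
$$\|e\|_1\le1+2J,\qquad\max_{|w|\le S-1}|eT_w\mathbf 1|\le(4J+4)\xi.$$
By Lemma 1, $|eT_w\mathbf 1|\le F(e)\le\xi'$ for every word $w$, where $\xi'=\widetilde O(\xi)$. The same holds in $M'$ with the same coefficients.

Let
$$\Delta_t=\max_{v\in\mathcal F,\ |w|=t}|f(vw)-f'(vw)|.$$
Then $\Delta_0\le2\xi$. For $u\in U$, every extension $u\sigma$ lies in $\mathcal F$. Expanding $x_v$ and $x_v'$ as above therefore gives
$$\Delta_{t+1}\le2J\Delta_t+2\xi'.$$
Hence $\Delta_t=\widetilde O(\xi)$ for all $t\le2S-1$.

**Step 3. Consistent models have close values.** Apply Lemma 1 to the disjoint union of $M$ and $M'$, which has at most $2S$ states, with $y=(x_{a_0},-x_{a_0}')$. Step 2 gives $F(y)=\widetilde O(\xi)$.

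Every deterministic policy with first action $a_0$ satisfies $|V_M^\pi-V_{M'}^\pi|\le F(y)/\gamma$. The optimal policy of $M'$ is thus $\widetilde O(\xi)$-optimal in $M$. The regret is
$$\widetilde O\bigl(A^{S-1}/\xi^2+N\xi\bigr)=\widetilde O\bigl((A^{S-1}N^2)^{1/3}\bigr).\qquad\blacksquare$$

## C Proof of Theorem 2(b)

**Step 1. A linear bandit.** Truncating values after $h$ steps changes the regret by $O(1)$. The truncated value of $\pi$ is a polynomial of degree at most $2h+1$ in the $p=S+S^2A+SO$ entries of the model. Its coefficient vector $\phi(\pi)$ is known and has dimension
$$D=\binom{2h+1+p}p.$$
The reward collected in the first $h$ steps of an episode lies in $[0,h]$ and is an unbiased estimate of this value.

**Step 2. Phased elimination.** We use the standard method (Lattimore & Szepesvári, 2020) with barycentric spanners (Awerbuch & Kleinberg, 2008). Start with the finite set of deterministic $h$-step policies, extended arbitrarily.

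In phase $j\ge1$, choose from the surviving vectors $\phi(\pi)$ a basis of their span with maximal absolute determinant. By Cramer's rule, every survivor has coordinates in $[-1,1]$ in this basis. Play each basis policy for $\lceil Ch^2D^24^j\log N\rceil$ episodes.

With probability at least $1-1/N$, every completed estimate has error at most $2^{-j}/D$. Linear extrapolation then estimates every survivor to within $2^{-j}$. Discard the policies whose estimate is more than $2^{1-j}$ below the largest. An optimal policy always survives, and all survivors are $2^{2-j}$-optimal.

Phase $j$ has at most $\min\{N,\widetilde O(D^34^j)\}$ episodes, each with regret $O(2^{-j})$. There are $O(\log N)$ phases, so the total regret is $\widetilde O(\sqrt{D^3N})$.

**Step 3. The dimension.** For every $x>0$, the binomial theorem gives
$$D\le(1+x)^{2h+1}(1+1/x)^p.$$
Since $h=O(\log N)$ and $p=O(A)$, choosing $x$ small in terms of $\zeta$ proves the claim. $\blacksquare$

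## D Proof of Theorem 2(c)

We may assume $A\le N$. Label the states $0$ and $1$.

**Step 1. Bounded parameters.** For a two-state model, choose a set $E$ of observations with
$$\Phi(E\mid1)-\Phi(E\mid0)=\chi:=\|\Phi(\cdot\mid1)-\Phi(\cdot\mid0)\|_{\rm TV}.$$
For a function $\varphi$ of the state, define the linear map
$$(\mathcal L\varphi)(o)=\varphi(0)+\frac{\varphi(1)-\varphi(0)}\chi\bigl(\mathbf 1_E(o)-\Phi(E\mid0)\bigr),$$
omitting the second term if $\chi=0$. Whenever $|\varphi(1)-\varphi(0)|\le C\chi$,
$$\sum_o\Phi(o\mid s)(\mathcal L\varphi)(o)=\varphi(s),\qquad|\mathcal L\varphi|\le|\varphi(0)|+C.\tag{10}$$

The function
$$\varphi_{o,a,o'}(s)=\Phi(o\mid s)\sum_{s'}P(s'\mid s,a)\Phi(o'\mid s')$$
varies by at most $2\chi$, because each of its two factors varies by at most $\chi$. Define $O\times O$ matrices
$$B_{o,a}(\tilde o,o')=(\mathcal L\varphi_{o,a,o'})(\tilde o),\qquad B_{\varnothing,a}(\tilde o,o')=\mathbb P(o_1=o'\mid a_0=a).$$
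We call their $(O+1)A$ indices $b$ *blocks*. By (10), every $B_b$ has Frobenius norm at most $3O$, however small $\chi$ is.

**Step 2. A regret identity.** Fix a two-state model $M'$, whose objects carry primes, and a deterministic policy $\pi$. For $u=(H_t,a_t)$, let $a[o]$ be the next action of $\pi$ if $o_{t+1}=o$, and put $u[o]=(u,o,a[o])$. Define
$$W_u(s)=\mathbb E_{M'}^\pi\Bigl[\sum_{j\ge1}\gamma^jr(a_{t+j},o_{t+j+1})\Bigm|u,\ s_{t+1}=s\Bigr].$$
The $j$-th term depends on $j+1$ further observations. From either state, their law is within $(j+1)\chi'$ of the law of independent draws from $\Phi'(\cdot\mid0)$. Hence $|W_u(1)-W_u(0)|\le2\Gamma^2\chi'$.

Put $\psi_u=r(a_t,\cdot)+\mathcal L'W_u$. By (10), $|\psi_u|\le4\Gamma^2$, and the Bellman equation reads
$$W_u=\gamma\sum_{o,o'}\varphi'_{o,a[o],o'}\,\psi_{u[o]}(o').$$
Applying $\mathcal L'$ gives
$$\psi_u(\tilde o)=r(a_t,\tilde o)+\gamma\sum_{o,o'}B'_{o,a[o]}(\tilde o,o')\,\psi_{u[o]}(o').\tag{11}$$

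Now run $\pi$ in the true model $M$, and write $u_t=(H_t,a_t)$. Each step produces *records* $(b,X,Y)$. Below, $\mathbf e_o$ is a coordinate vector and $o_*$ is an arbitrary fixed observation.

- Step $0$ produces one record:
$$b=(\varnothing,a_0),\qquad X=\mathbf e_{o_*}\otimes\psi_{u_0},\qquad Y=\psi_{u_0}(o_1).$$
- Step $t\ge1$ produces one record for every $o$. With $u=u_{t-1}$, it is
$$b=(o,a[o]),\qquad X=\mathbf e_{o_t}\otimes\psi_{u[o]},\qquad Y=\mathbf 1\{o_t=o\}\,\psi_{u[o]}(o_{t+1}).$$

For $t\ge1$, the block is determined by $u_{t-1}$. By (10), $\langle X,B_b\rangle-Y$ has mean zero given $u_{t-1}$ and $s_t$. At step $0$ it has mean zero by definition.

Telescoping in $M$ gives
$$V_{M'}^\pi-V_M^\pi=\mathbb E\bigl[V_{M'}^\pi-\psi_{u_0}(o_1)\bigr]+\sum_{t\ge1}\gamma^{t-1}\,\mathbb E\bigl[\psi_{u_{t-1}}(o_t)-r(a_{t-1},o_t)-\gamma\psi_{u_t}(o_{t+1})\bigr].$$
Step $t$ occurs with probability $\gamma^t$. So by (11), the right side is the expected sum of $\langle X,B_b'\rangle-Y$ over the records of one episode.

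Let $X_b$ and $Y_b$ be the sums over the records of block $b$ from steps $t<h$. We have shown that
$$\mathbb E\bigl[\langle X_b,B_b\rangle-Y_b\bigr]=0,\qquad V_{M'}^\pi-V_M^\pi=\mathbb E\sum_b\langle X_b,B_b'-B_b\rangle+O(1/N).\tag{12}$$
Call a block *active* in an episode if it has such a record. At most $Oh$ blocks are active. There is a deterministic $\kappa=O(\log N)$ with $3O\|X_b\|+|Y_b|\le\kappa$.

**Step 3. The algorithm.** Identify matrices with vectors in $\mathbb R^p$, where $p=O^2$. Put
$$\tau=C\kappa\log N,\qquad J=p\log_2(1+\kappa^2N^2),\qquad\omega=2\sqrt{9O^2+J\tau^2}.$$
Each block stores a list of pairs $(z,y)$, initially empty. The list defines
$$G=I+\sum zz^\top,\qquad\mathcal C=\bigl\{B:\|B\|\le3O,\ |\langle z,B\rangle-y|\le\tau\text{ for all stored pairs}\bigr\}.$$
An *epoch* of a block is a maximal interval of episodes during which its list is unchanged. At the start of each epoch, fix a point $B^\circ\in\mathcal C$.

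In episode $n$, consider the two-state models whose matrices lie in the sets $\mathcal C$ of all blocks. Choose one whose optimal value is within $1/N$ of the supremum. Play its optimal deterministic policy, and form the records of Step 2.

For a given block, let $B^n$ be the chosen model's matrix, and let $X_n,Y_n$ be the episode's sums. Define weights
$$v_n=G^{1/2}(B^n-B^\circ)/\omega\in\mathbb R^p,\qquad v_{n,0}=1.$$
If the current epoch has had $k\ge1$ active episodes, compute
$$z_j=k^{-1/2}\sum_nv_{n,j}X_n,\qquad y_j=k^{-1/2}\sum_nv_{n,j}Y_n\qquad(0\le j\le p),$$
with the sums taken over that epoch. If $\|G^{-1/2}z_j\|>1$ for some $j$, store one such pair $(z_j,y_j)$ and begin a new epoch. If no model is ever feasible at some episode, use an arbitrary model and zero weights from then on.

Each stored pair at least doubles $\det G$. Since $\|z_j\|\le\kappa\sqrt N$, a list never has more than $J$ pairs. Any two points of $\mathcal C$ thus differ by at most $\omega$ in the norm $\|G^{1/2}\cdot\|$, which gives $\|v_n\|\le1$. These statements hold together by induction on $n$.

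**Step 4. The true model stays feasible.** Fix a block, with true matrix $B$, and an index $j$. The weights are determined before each episode. By (12), the variables
$$\xi_n=v_{n,j}\bigl(\langle X_n,B\rangle-Y_n\bigr)$$
are martingale differences. They are bounded by $\kappa$ and vanish in inactive episodes.

Since $e^{x-x^2}\le1+x$ for $|x|\le\frac12$, on every fixed interval of episodes we have
$$\mathbb E\exp\Bigl(\theta\sum\xi_n-\theta^2\sum\xi_n^2\Bigr)\le1\qquad\text{for }\theta=\pm\frac1{2\kappa\sqrt k}.$$
Apply Markov's inequality and a union bound over blocks, indices $j$, intervals and $k\le N$. With probability at least $1-1/N$, every interval with $k\ge1$ active episodes satisfies $|\sum\xi_n|\le\tau\sqrt k$. On this event, the true matrices satisfy every stored constraint.

**Step 5. Summing the errors.** Work on this event and fix an epoch of one block. Put $v^*=G^{1/2}(B-B^\circ)/\omega$, so that $\|v^*\|\le1$.

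Omit the episode that ends the epoch, if there is one. Let $k$ and $z_j$ refer to the remaining episodes, for which $\|G^{-1/2}z_j\|\le1$. Then
$$\sum_n\langle X_n,B^n-B\rangle=\omega\sqrt k\Bigl(\sum_{j=1}^p(G^{-1/2}z_j)_j-\langle G^{-1/2}z_0,v^*\rangle\Bigr)\le(p+1)\,\omega\sqrt k.$$
The omitted episode is active and contributes at most $2\kappa$.

A block has at most $J+1$ epochs. If it is active in $k_b$ episodes, its total contribution is therefore $\widetilde O(\sqrt{k_b})$. Since $\sum_bk_b\le OhN$, Cauchy–Schwarz gives
$$\sum_b\sqrt{k_b}\le\sqrt{(O+1)A\cdot OhN}.$$
By optimism and (12), the expected regret is $\widetilde O(\sqrt{AN})$. The failure event contributes only $\widetilde O(1)$. $\blacksquare$

## E Proofs of Theorem 3 and Corollary 1

**Parts (i) and (iii).** An $A$-armed Bernoulli bandit is a two-state model: take $P(1\mid s,a)=\mu_a$, $o_t=s_t$ and $r(a,o)=o$. It satisfies Assumption 1.

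Every algorithm has pseudo-regret $\Omega(\min\{N,\sqrt{AN}\})$ over $N$ pulls on some such bandit (Auer et al., 2002). Since $N$ episodes contain at least $N$ pulls, this bounds $R^*(N,A)$ from below. Theorem 2(b), with $\zeta$ arbitrarily small, now gives (i). Theorem 2(c) and the trivial bound $\Gamma N$ give (iii).

**Part (ii).** The upper bound is Theorem 2(a), together with the trivial bound. For the lower bound, put
$$A'=\min(A,N),\qquad x=\Bigl\lfloor\frac{A'}{2\log N}\Bigr\rfloor,\qquad m=\max\Bigl\{S-1,\Bigl\lceil\frac{\log N}{\log x}\Bigr\rceil\Bigr\},\qquad q=\Bigl\lfloor\frac{A'-1}m\Bigr\rfloor.$$
Then $x\to\infty$ and $m=o(\log N)$. Hence $g=N^{-o(1)}$ and $q=A'N^{-o(1)}$.

For large $N$ we have $q\ge x$, so $q^m\ge N$ and $Z\ge N^{1/3}\ge12\Gamma/g$. Theorem 1 gives the claim. $\blacksquare$

**Corollary 1.** First let $1/2<\beta<2/3$. The upper bound is Theorem 2(b). For the lower bound, fix an integer $q$ with $\gamma\lambda q^{2-3\beta}\ge2$, and take
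$$m=\lfloor(A-1)/q\rfloor,\qquad N=q^{3m}.$$
Then $Z=q^m$ and $gZ\to\infty$ as $A\to\infty$. Theorem 1 yields
$$\frac{R^*(N,A)}{N^\beta}\ge\frac{\lambda g}8\,q^{(2-3\beta)m}=\Omega(2^m/m^2)=e^{\Omega(A)}.$$

Now let $2/3<\beta<1$. For the upper bound, use $R^*\le\Gamma N$ when $N\le A^{S-1}$, and Theorem 2(a) when $N\ge A^{S-1}$. Both give $R^*(N,A)/N^\beta\le A^{(S-1)(1-\beta)+o(1)}$. Theorem 3(ii) at $N=A^{S-1}$ gives the matching lower bound. $\blacksquare$
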